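# Square Root Principal Component Pursuit without the Dimension Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Square root principal component pursuit ($\sqrt{\rm PCP}$) is a tuning-free convex program that separates an $n_1\times n_2$ matrix of rank $r$ from sparse outliers and dense noise $Z_0$. Zhang, Yan and Wright bounded its error by $560\sqrt{n_1n_2}\,\|Z_0\|_F$. We remove the factor $\sqrt{n_1n_2}$ in two settings.

For i.i.d. symmetric noise of unknown level $\sigma$, and ranks up to about $\sqrt{n_2}$, one universal choice of parameters gives total error $O(\|Z_0\|_F)$ and estimates the low-rank part at the minimax rate $\sigma\sqrt{rn_1}$. A constant fraction of the entries may be outliers. No condition is placed on the singular values of the low-rank part or on the moments of the noise. An example shows that our condition on rank and coherence is sharp up to a logarithm.

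For arbitrary noise and nearly linear rank, we prove a dimension-free bound in the entrywise $\ell_1$ norm. It implies the earlier theorem up to constants.

## 1 Introduction

In noisy robust PCA one observes
$$D=L_0+S_0+Z_0\in\mathbb R^{n_1\times n_2},\qquad n_1\ge n_2, \tag{1.1}$$
where $L_0$ has low rank, $S_0$ is sparse and $Z_0$ is dense noise. Most estimators with guarantees must be told the noise level. Zhang, Yan and Wright [1] avoided this by adapting the square root Lasso [2]. They proved
$$\|(\widehat L,\widehat S)-(L_0,S_0)\|_F\le 560\sqrt{n_1n_2}\,\|Z_0\|_F .$$
Their simulations suggested that the dimension factor is unnecessary, and they left its improvement open. Yang and Ma [3] later asked whether a tuning-free method for robust PCA can be statistically optimal.

We show that, for fully observed matrices, the program of [1] is such a method once the numerical constant in one of its parameters is lowered.

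### 1.1 Notations and Assumptions

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Scalar functions act on matrices entrywise, and $\circ$ is the entrywise product. For a set $I$ of rows, $X_I$ is $X$ with the other rows set to zero.

Let $X_0=(L_0,S_0)$, and let $L_0=U\Sigma V^*$ be a compact SVD of rank $r\ge1$. We assume $n_1\ge3$. Put $P_U=UU^*$ and $P_U^\perp={\rm Id}-P_U$, and similarly for $V$. The projections onto the tangent space $T$ at $L_0$ and onto its complement are given by $P_{T^\perp}X=P_U^\perp XP_V^\perp$ and $P_T={\rm Id}-P_{T^\perp}$.

The first two assumptions follow [1, 4].

**Assumption 1.1.** The matrix $L_0$ is deterministic, and
$$\max_i\|U_{i\cdot}\|^2\le\frac{\nu r}{n_1},\qquad \max_j\|V_{j\cdot}\|^2\le\frac{\nu r}{n_2},\qquad \|UV^*\|_\infty\le\sqrt{\frac{\nu r}{n_1n_2}}.$$

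**Assumption 1.2.** The support $\Omega$ of $S_0$ is a uniformly random set of $m$ entries. On $\Omega$, $(S_0)_{ij}=\pm M_{ij}$ with independent fair signs. The magnitudes $M_{ij}>0$ are arbitrary fixed numbers.

**Assumption 1.3.** The entries of $Z_0$ are independent copies of a symmetric random variable $z$, and are independent of $S_0$.

### 1.2 Problem Formulation and Main Results

We study the program
$$\sqrt{\rm PCP}:\qquad \min_{L,S}\ \|L\|_*+\lambda\|S\|_1+\mu\|L+S-D\|_F,\qquad \lambda=1/\sqrt{n_1}. \tag{1.2}$$

Fix any sufficiently small numerical constant $c_0>0$, and put $\rho_s=c_0^2/18$. The positive constants $\rho_r$ and $C_0$ below depend only on $c_0$. We measure the noise by the quantile
$$\sigma=\min\{s\ge0:\ \mathbb P(|z|>s)\le\rho_s\}.$$
It is finite for every distribution, and $\sigma\le(\mathbb Ez^2/\rho_s)^{1/2}$.

**Theorem 1.1 (random noise).** *Let Assumptions 1.1–1.3 hold, let $\mu=c_0\sqrt{n_2}$, and suppose that*
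$$\nu r\log n_1\le\rho_rn_2,\qquad m\le\rho_sn_1n_2. \tag{1.3}$$
*With probability at least $1-n_1^{-10}$, every minimizer $\widehat X=(\widehat L,\widehat S)$ of (1.2) satisfies*
$$\frac1{n_1n_2}\|\widehat L-L_0\|_1\le C_0\,\sigma\sqrt{r/n_2}. \tag{1.4}$$
*If in addition*
$$(\nu r+\log n_1)\log n_1\le\rho_r\sqrt{n_2}, \tag{1.5}$$
*then on the same event*
$$\|\widehat L-L_0\|_F\le C_0\,\sigma\sqrt{rn_1},\qquad \|\widehat X-X_0\|_F\le C_0\|Z_0\|_F. \tag{1.6}$$

The rate $\sigma\sqrt{rn_1}$ is the minimax rate for Gaussian noise. Even when $S_0$ and $V$ are known, estimating $L_0V$ is a Gaussian location problem in dimension $rn_1$.

The second theorem assumes nothing about the noise. It covers the value $\mu=\sqrt{n_2/2}$ used in [1].

**Theorem 1.2 (arbitrary noise).** *Let Assumptions 1.1 and 1.2 and condition (1.3) hold. There is an event of probability at least $1-n_1^{-10}$, determined by ${\rm sign}(S_0)$, on which the following holds. For all magnitudes $M$, all $Z_0$ and all $\mu\ge c_0\sqrt{n_2}$, every minimizer of (1.2) satisfies*
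$$\|\widehat X-X_0\|_1\le C_0\|Z_0\|_1,\qquad \|\widehat X-X_0\|_F\le C_0\sqrt{\nu rn_1}\,\|Z_0\|_F .$$

Up to constants, either inequality implies the main theorem of [1]. The rank condition also has one logarithm fewer than those of [1, 4].

Theorem 1.1 lowers the constant in $\mu$ and, for (1.6), restricts $\nu r$. Section 3 shows that the rate $\sigma\sqrt{rn_1}$ can fail if either change is omitted.

### 1.3 Relationship to the Literature

Candès, Li, Ma and Wright [4] proved exact recovery without noise when $\nu r\log^2n_1\lesssim n_2$. Zhou et al. [5] obtained error $O(n\delta)$ for $n\times n$ matrices, given a known bound $\delta\ge\|Z_0\|_F$. In that setting, Wong and Lee [6] give $O(\sqrt n\,\delta)$ for $L_0$ and $O(n\delta)$ for $S_0$. The Frobenius bound in Theorem 1.2 improves the second of these but not the first. We know of no earlier dimension-free $\ell_1$ bound under these hypotheses. For matrix completion, exact recovery with a single logarithm was recently proved by other methods [7].

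The closest result to Theorem 1.1 is that of Chen, Fan, Ma and Yan [8]. They obtain the optimal rate for a program tuned to a known sub-Gaussian noise level. They require a bounded condition number, a signal strength $\sigma_{\min}(L_0)\gtrsim\sigma\sqrt{n\log n}$, an outlier fraction $O(1/\log n)$, and $\nu r\lesssim\sqrt n/{\rm polylog}\,n$. Theorem 1.1 removes the tuning, the tail assumption and the first three of these conditions. On the other hand, [8] also treats missing entries, non-identically distributed noise, and spectral and $\ell_\infty$ errors, which we do not.

Yang and Ma [3] prove a tuning-free result for matrix completion, without outliers and under similar conditions on the spectrum. Bounds based on spikiness [9, 10] need no such conditions, but they contain a term involving $\|L_0\|_\infty$ that does not vanish with the noise. For example, d'Orsi et al. [10] tolerate far more outliers than we do. At a constant inlier fraction they obtain $O(\sqrt{rn}\,(\sigma+\|L_0\|_\infty))$, given bounds on both quantities.

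Several of our tools come from earlier work:

- Eliminating $S$ produces the Huber loss [6, 11].
- A square root loss implicitly estimates a scale [3, 12].
- Combining the contraction principle with small leverage scores follows the study of $\ell_1$ subspace embeddings [13, 14].
- Leave-one-out arguments were used for robust regression in [15], and for noisy low-rank recovery in [3, 8, 16], where they are applied to a nonconvex surrogate.

Our leave-out argument acts on the convex program itself and compares dual solutions. This is why the singular values of $L_0$ never enter.

## 2 Analysis

The proof of Theorem 1.1 has three ingredients.

- A global estimate gives the optimal rate in the Huber loss (Lemma 2.1). The error can then be large in Frobenius norm only through a few large entries.
- A local estimate shows that this loss cannot concentrate on a few rows or columns (Lemmas 2.2 and 2.3). This controls the large entries (Lemma 2.4).
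- A monotonicity property locates the Huber threshold that (1.2) implicitly selects (Lemma 2.5).

We state the lemmas here and prove them in Appendix A.

Put $\tau=\sqrt{n_1}$ and $\varepsilon=3c_0$. The letter $C$ denotes absolute constants that **do not depend on $c_0$**. We choose $c_0$ small, and then $\rho_r$ small in terms of $c_0$. By (1.3), $n_1$ is then as large as we need.

Let $\psi(x)=\max(-1,\min(x,1))$, and let $\ell(x)=\int_0^x\psi$ be the Huber function. Put
$$h(x)=x\psi(x)=\min(x^2,|x|),\qquad H(X)=\sum_{ij}h(X_{ij}).$$
Then $h/2\le\ell\le h$. Write $X=X^{\rm sm}+X^{\rm lg}$, where $X^{\rm lg}$ keeps the entries of modulus greater than $1$. We have
$$H(X)=\|X^{\rm sm}\|_F^2+\|X^{\rm lg}\|_1,\qquad \|X\|_1\le H(X)+\min\{n_1n_2,\sqrt{n_1n_2H(X)}\}. \tag{2.1}$$

Call a random matrix $E$ *mild* if its entries are independent and symmetric, with $\mathbb E\psi(E_{ij})^2\le\varepsilon^2$. In the application, $E$ is a rescaling of $S_0+Z_0$. Define
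$$\Xi=\psi(E),\qquad\theta_{ij}=\mathbf 1\{|E_{ij}|>1/2\},\qquad\Phi(X)=\langle\Xi,X\rangle+\sum_{ij}\theta_{ij}h(X_{ij}).$$
The quantity $x(\psi(e)-\psi(e-x))$ is always nonnegative, and it is at least $h(x)/2$ when $|e|\le1/2$. Hence, for every $X$,
$$\langle\psi(E-X),X\rangle\le\Phi(X)-\tfrac12H(X). \tag{2.2}$$

For a matrix $L$, write $\Delta=L-L_0$ and $\beta=\|L\|_*-\langle UV^*,L\rangle$. The usual subgradient inequality gives
$$\|L\|_*-\|L_0\|_*=\beta+\langle UV^*,\Delta\rangle,\qquad \beta\ge\|P_{T^\perp}\Delta\|_*. \tag{2.3}$$
Call $(L,G)$ a *near solution* if
$$G\in\partial\|L\|_*\qquad\text{and}\qquad\|\tau G-\psi(E-\Delta)\|_\infty\le n_1^{-2}.$$
With $0$ in place of $n_1^{-2}$, these are the optimality conditions for $\tau\|L\|_*+\sum\ell(E_{ij}-\Delta_{ij})$.

In Lemmas 2.1–2.4, Assumption 1.1 and (1.3) hold, and $E$ is mild.

**Lemma 2.1.** *The following hold with probability at least $1-n_1^{-18}$.*

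*(a) $\|\Xi\|\le C\varepsilon\tau$, and $\Phi(X)\le C\varepsilon\,(H(X)+\tau\|P_{T^\perp}X\|_*+rn_1)$ for all $X$.*

*(b) If $G\in\partial\|L\|_*$, $s\ge0$ and $\tau\langle G,\Delta\rangle\le\Phi(\Delta)-\frac13H(\Delta)+s$, then $H(\Delta)+\tau\beta\le C(rn_1+s)$.*

*(c) Every near solution satisfies $H(\Delta)+\tau\beta\le Crn_1$.*

Next we divide $\beta$ among the rows and among the columns. Put
$$A=(LL^*)^{1/2},\quad B=(L^*L)^{1/2},\quad a_i=(P_U^\perp AP_U^\perp)_{ii},\quad b_j=(P_V^\perp BP_V^\perp)_{jj}.$$
Define the row and column losses
$$f_i=\tau a_i+\sum_jh(\Delta_{ij}),\qquad g_j=\tau b_j+\sum_ih(\Delta_{ij}).$$
We write $a_I=\sum_{i\in I}a_i$, and similarly $f_I$ and $g_J$.

**Lemma 2.2.** *Let $G\in\partial\|L\|_*$.*

*(a) $|(P_{T^\perp}\Delta)_{ij}|\le\sqrt{a_ib_j}$ for all $i,j$.*

*(b) For every set $I$ of $k$ rows and every orthogonal projector $\Pi$ on $\mathbb R^{n_2}$,*
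$$|\langle G,\Delta_I\rangle-a_I|\le2\sqrt{\frac{k\nu r}{n_1}}\|\Delta\|_F,\qquad \|\Delta_I\Pi\|_*\le\sqrt{\frac{k\nu r}{n_1}}\|\Delta\|_F+\sqrt{a_I\,{\rm tr}(\Pi B)}.$$

*(c) If $\|W\|\le1$ and $\Pi$ is the spectral projector of $W^*W$ for $[0,1/4]$, then ${\rm tr}(\Pi B)\le3(\|L\|_*-\langle W,L\rangle)$. In particular, $\sum_ia_i\le3\beta$ and $\sum_jb_j\le3\beta$.*

**Lemma 2.3.** *Let $\Lambda=\nu r+\log n_1$ and $k_0=\lfloor\varepsilon^2n_1/(20\log n_1)\rfloor$. With probability at least $1-n_1^{-17}$, the conclusions of Lemma 2.1 hold, and every near solution satisfies*
$$f_I\le C\sqrt{|I|\Lambda}\;F,\qquad g_J\le C\sqrt{|J|\Lambda n_1/n_2}\;F,\qquad F:=\max\{\|\Delta\|_F,\sqrt{rn_1}\},$$
*for all sets $I$ of rows and $J$ of columns of size at most $k_0$.*

**Lemma 2.4.** *Assume (1.5). On the event of Lemma 2.3, every near solution satisfies $\|\Delta\|_F\le C\sqrt{rn_1}$.*

The last lemma is deterministic and holds for any $\mu>0$. For $t>0$, let $(L_t,S_t)$ minimize
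$$\|L\|_*+\lambda\|S\|_1+\frac1{2t\tau}\|D-L-S\|_F^2,$$
and put $G_t=(D-L_t-S_t)/(t\tau)$. For a minimizer of (1.2), put $\widehat R=D-\widehat L-\widehat S$ and $\hat t=\|\widehat R\|_F/(\tau\mu)$.

**Lemma 2.5.** *(a) $G_t\in\partial\|L_t\|_*$ and $\tau G_t=\psi((D-L_t)/t)$.*

*(b) There is $\widehat G\in\partial\|\widehat L\|_*$ with the following properties. If $\hat t>0$, then $\tau\widehat G=\psi((D-\widehat L)/\hat t)$ and $\|\widehat G\|_F=\mu$. If $\hat t=0$, then $\tau\widehat G\in\partial\|D-\widehat L\|_1$.*

*(c) If $\|G_t\|_F<\mu$, then $\hat t\le t$. If $\|G_t\|_F>\mu$, then $\hat t\ge t$.*

## 3 The Choice of $\mu$ and the Range of Ranks

In this section $n_1=n_2=n$, and the entries of $Z_0$ are independent fair signs, so $\sigma=1$. The proofs are in Appendix C.

The first example shows that the constant in $\mu$ must be lowered to reach the minimax rate.

**Proposition 3.1.** *Let $S_0=0$ and $\mu=\sqrt{n/2}$. There is an absolute constant $c>0$ such that, with probability tending to one, every minimizer of (1.2) satisfies $\|\widehat L-L_0\|_F\ge cn$, whatever $L_0$ is.*

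The second example concerns (1.5).

**Proposition 3.2.** *Let $\mu=c_0\sqrt n$ and $m=\lfloor\rho_sn^2\rfloor$. Let $n$ and $k$ be even, with $n$ large and $n^{1/3}\le k\le\rho_s\sqrt n/8$. There are magnitudes $M$ and a matrix $L_0$ satisfying Assumption 1.1 with $r=2$ and $\nu=n/k$ for which, with probability at least $1-n^{-10}$, every minimizer of (1.2) satisfies*
$$\|\widehat L-L_0\|_F\ge\frac1{C_0}\cdot\frac{\nu r}{\sqrt n}\cdot\sigma\sqrt{rn}.$$

Thus the minimax rate holds for $\nu r\lesssim\sqrt n/\log n$, and it can fail as soon as $\nu r/\sqrt n\to\infty$.

## 4 Conclusion

With parameters that depend only on the size of the matrix, $\sqrt{\rm PCP}$ attains the minimax rate under i.i.d. symmetric noise, for a range of $\nu r$ that is sharp up to a logarithm. Under arbitrary noise it is stable in $\ell_1$ with a dimension-free constant.

We have not optimized the constants or treated missing entries. Two questions remain open. One is the best Frobenius factor for arbitrary noise. The other is whether $\|\widehat X-X_0\|_F=O(\|Z_0\|_F)$ holds under random noise at the original value $\mu=\sqrt{n_2/2}$.

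## Appendix A. Proofs of the Lemmas

### A.1 Concentration

Call a random $n_1\times n_2$ matrix $Y$ *admissible* if its entries are independent, symmetric, bounded by $1$ in modulus, and of variance at most $4\varepsilon^2$. The matrix $\Xi$ is admissible. Since $\mathbb E\theta_{ij}\le4\varepsilon^2$, so is $\zeta\circ\theta$, where $\zeta$ is an independent matrix of fair signs.

Let $Y$ be admissible and $\log n_1\le q\le\varepsilon^2n_1$. Let $\mathcal Q$ be a fixed orthogonal projection of rank $d$ on the space of matrices. Then
$$\big\|\|Y\|\big\|_{L^q}\le C\varepsilon\tau,\qquad \big\|\|P_TY\|_\infty\big\|_{L^q}\le C\sqrt{\frac{q\nu r}{n_2}},\qquad \big\|\|\mathcal QY\|_F\big\|_{L^q}\le C\sqrt{d+q}. \tag{A.1}$$
These bounds are obtained as follows.

- Corollary 3.12 of [17], applied to the symmetric dilation of $Y$, gives $\mathbb P(\|Y\|\ge6\varepsilon\tau+s)\le2n_1e^{-s^2/C}$.
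- For a matrix unit $e_ie_j^*$, we have $\|P_T(e_ie_j^*)\|_F^2\le2\nu r/n_2$. Apply Hoeffding's inequality to each entry of $P_TY$. Taking the maximum costs a factor $(n_1n_2)^{1/q}\le e^2$.
- Hoeffding's inequality on a $1/2$-net gives $\mathbb P(\|\mathcal QY\|_F>2s)\le5^de^{-s^2/2}$.

**Lemma A.1.** *Let $N$ be a norm on a space of matrices, and let $q,K\ge1$. Suppose that $\|\sup_{N(X)\le1}\langle Y,X\rangle\|_{L^q}\le K$ for every admissible $Y$. Then, with probability at least $1-n_1e^{-q}$, all $X$ in that space satisfy*
$$\Phi(X)\le4\varepsilon^2H(X)+CK(N(X)+1).$$

**Proof.** Let $\varphi$ be $2$-Lipschitz with $\varphi(0)=0$, and take all suprema over $N(X)\le1$. Symmetrization and contraction [18, Lemma 6.3 and Theorem 4.12] give
$$\Big\|\sup\Big|\sum(\theta_{ij}-\mathbb E\theta_{ij})\varphi(X_{ij})\Big|\Big\|_{L^q}\le2\Big\|\sup\Big|\sum\zeta_{ij}\varphi(\theta_{ij}X_{ij})\Big|\Big\|_{L^q}\le8\big\|\sup\langle\zeta\circ\theta,X\rangle\big\|_{L^q}\le8K.$$
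By Markov's inequality, the first supremum exceeds $8eK$ with probability at most $e^{-q}$.

Apply this to $\varphi(x)=|x|$, and to $\varphi(x)=h(Rx)/R$ for each power of two $R\in[1,2n_1^2]$. Also require $\sup\langle\Xi,X\rangle\le eK$. These are at most $n_1$ events, each failing with probability at most $e^{-q}$.

If $N(X)\le n_1^2$, take the least such $R\ge N(X)$ and apply its bound to $X/R$. If $N(X)>n_1^2$, use the bound for $|x|$ and homogeneity. Replacing $h(x)$ by $|x|$ changes the sum by at most $n_1^2\le N(X)$. In both cases,
$$\sum(\theta_{ij}-\mathbb E\theta_{ij})h(X_{ij})\le CK(N(X)+1).$$
Adding the mean and the linear term proves the lemma. ∎

### A.2 Proof of Lemma 2.1

(a) Take $q=20\log n_1$ and
$$N(X)=\varepsilon\tau\|P_{T^\perp}X\|_*+\varepsilon\min_{X=X'+X''}\big(\sqrt{rn_1}\|X'\|_F+\|X''\|_1\big).$$
Since $\|P_TY\|_F\le\sqrt{2r}\|Y\|$, every decomposition $X=X'+X''$ gives
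$$\langle Y,X\rangle\le\|Y\|\|P_{T^\perp}X\|_*+\sqrt{2r}\|Y\|\|X'\|_F+\|P_TY\|_\infty\|X''\|_1 .$$
By (1.3), $q\nu r/n_2\le\varepsilon^2$. So (A.1) shows that Lemma A.1 applies with $K=C$. The decomposition $X=X^{\rm sm}+X^{\rm lg}$ gives
$$N(X)\le\varepsilon\big(\tau\|P_{T^\perp}X\|_*+rn_1+H(X)\big),$$
which proves the bound on $\Phi$. The bound on $\|\Xi\|$ follows from (A.1) and Markov's inequality. The total failure probability is at most $(n_1+1)n_1^{-20}$.

(b) By convexity and (2.3), $\langle G,\Delta\rangle\ge\beta+\langle UV^*,\Delta\rangle$. Since $\tau\|UV^*\|_\infty\le\varepsilon$, (2.1) gives
$$\tau|\langle UV^*,\Delta\rangle|\le\sqrt{rn_1H(\Delta)}+\varepsilon H(\Delta).$$
Together with (a), this yields
$$\tau\beta+\tfrac13H(\Delta)\le C\varepsilon\big(H(\Delta)+\tau\beta+rn_1\big)+\sqrt{rn_1H(\Delta)}+s .$$
The claim follows for small $\varepsilon$.

(c) By (2.1) and (2.2), a near solution satisfies the hypothesis of (b) with $s=1$. ∎

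### A.3 Proof of Lemma 2.2

Use an SVD $L=\sum_ls_lu_lv_l^*$ to write $L=R_1R_2^*$ with $R_1R_1^*=A$ and $R_2R_2^*=B$.

(a) We have $P_{T^\perp}\Delta=(P_U^\perp R_1)(P_V^\perp R_2)^*$. The squared row norms of the two factors are $a_i$ and $b_j$.

(b) Let $Q$ be the coordinate projector onto $I$, so that $\|QP_U\|_F\le\sqrt{k\nu r/n_1}$. Put $K=G\Delta^*$, so that $\|K\|_F\le\|\Delta\|_F$.

The condition $G\in\partial\|L\|_*$ implies $GL^*=A$. Also $L_0^*P_U^\perp=0$. Hence $P_U^\perp AP_U^\perp=P_U^\perp KP_U^\perp$, and
$$\langle G,\Delta_I\rangle-a_I={\rm tr}(QP_UK)+{\rm tr}(P_UQP_U^\perp K).$$
Each term has modulus at most $\|QP_U\|_F\|K\|_F$. This proves the first inequality.

For the second, write
$$\Delta_I\Pi=(QP_U)(\Delta\Pi)+(QP_U^\perp R_1)(R_2^*\Pi),$$
and use $\|XY\|_*\le\|X\|_F\|Y\|_F$ on each product.

(c) For unit vectors $u,v$,
$$1-u^*Wv\ge\tfrac12(1-\|Wv\|^2)\ge\tfrac38\|\Pi v\|^2.$$
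Apply this to $u_l,v_l$, multiply by $s_l$ and sum. For the last assertion, take $W=UV^*$, and then transpose. ∎

### A.4 Proof of Lemma 2.3

**Step 1: an auxiliary program.** Fix a set $I$ of $k$ rows, with $1\le k\le k_0$. Put $q=20k\log n_1\le\varepsilon^2n_1$. Let $L'=L_0+\Delta'$ be the minimizer of least Frobenius norm of
$$\tau\|L\|_*+\sum_{i\notin I}\sum_j\ell(E_{ij}-\Delta_{ij})+6\sum_{i\in I}\sum_j\ell(\Delta_{ij}).$$
By optimality, $G'\in\partial\|L'\|_*$, where
$$\tau G'=\psi(E-\Delta')_{I^c}-6\psi(\Delta')_I .$$
Let $\Pi$ be the spectral projector of $G'^*G'$ for $[0,1/4]$, and let $d$ be the rank of ${\rm Id}-\Pi$.

All these objects depend only on $E_{I^c}$, on which we now condition. Since $\mathbb Ee^{-y\Xi_{ij}}\le\cosh y\le e^{h(y)}$, with probability at least $1-e^{-q}$ we have
$$-\langle\Xi,\Delta'_I\rangle\le H(\Delta'_I)+q. \tag{A.2}$$

On matrices supported on the rows $I$, consider the norm
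$$N(X)=\sqrt{kd+q}\,\|X({\rm Id}-\Pi)\|_F+\varepsilon\tau\|X\Pi\|_* .$$
The first and third bounds in (A.1) show that Lemma A.1 applies with $K=C$. So, with probability at least $1-n_1e^{-q}$, all such $X$ satisfy
$$\Phi(X)\le4\varepsilon^2H(X)+C\big(\sqrt{kd+q}\,\|X\|_F+\varepsilon\tau\|X\Pi\|_*+1\big). \tag{A.3}$$

There are at most $n_1^k$ sets of size $k$. Therefore, with probability at least $1-n_1^{-17}$, both (A.2) and (A.3) hold for every $I$, together with Lemma 2.1. The rest of the proof is deterministic on this event.

**Step 2: $d\le Cr$.** By (A.2),
$$\Phi(\Delta'_{I^c})=\Phi(\Delta')-\Phi(\Delta'_I)\le\Phi(\Delta')+H(\Delta'_I)+q.$$
Combining this with (2.2) gives
$$\tau\langle G',\Delta'\rangle\le\Phi(\Delta'_{I^c})-\tfrac12H(\Delta'_{I^c})-6H(\Delta'_I)\le\Phi(\Delta')-\tfrac12H(\Delta')+q.$$
Since $q\le n_1$, Lemma 2.1(b) yields $H(\Delta')\le Crn_1$.

Each entry of $\tau G'-\Xi_{I^c}$ has modulus at most $6|\psi(\Delta'_{ij})|$. Hence $\|G'-\Xi_{I^c}/\tau\|_F^2\le Cr$. As $\|\Xi_{I^c}\|/\tau\le1/4$, at most $Cr$ singular values of $G'$ exceed $1/2$.

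**Step 3: comparison with a near solution.** Let $(L,G)$ be a near solution, and put $w=\sqrt{k\Lambda}\,F$. Then
$$q\le Cw,\qquad \sqrt{kd+q}\,\|\Delta\|_F\le Cw,\qquad \tau\sqrt{k\nu r/n_1}\,\|\Delta\|_F\le w .$$
By (2.1), $\|\Delta\|_1+\|\Delta'\|_1\le Cn_1n_2$. So replacing $\tau G$ by $\psi(E-\Delta)$ changes each inner product below by at most $C$. In particular, Lemma 2.2(b) gives
$$|\langle\psi(E-\Delta),\Delta_I\rangle-\tau a_I|\le Cw. \tag{A.4}$$

Since $\langle G-G',L'\rangle\le0$, Lemma 2.2(c) gives
$${\rm tr}(\Pi B)\le3\langle G-G',L\rangle\le3\langle G-G',\Delta-\Delta'\rangle .$$
After the replacement, the rows outside $I$ contribute a nonpositive amount to the last inner product, because $\psi$ is nondecreasing.

On the rows in $I$ we use two scalar inequalities:
$$-y\psi(e-x)\le-y\psi(e)+2|\psi(x)||y|\le-y\psi(e)+2h(x)+2h(y),$$
$$6\psi(y)(x-y)\le6\ell(x)-6\ell(y)\le6h(x)-3h(y).$$
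Together they give
$$\big(\psi(e-x)+6\psi(y)\big)(x-y)\le x\psi(e-x)+8h(x)-y\psi(e)-h(y).$$
Sum this over $i\in I$ and all $j$, with $(e,x,y)=(E_{ij},\Delta_{ij},\Delta'_{ij})$. Then (A.2) and (A.4) give $\tau\,{\rm tr}(\Pi B)\le C(f_I+w)$. The second part of Lemma 2.2(b) now yields
$$\tau\|\Delta_I\Pi\|_*\le C(f_I+w). \tag{A.5}$$

**Step 4: conclusion.** Apply (A.4) and (2.2), and then (A.3) and (A.5):
$$\tfrac12f_I\le\tau a_I+\tfrac12H(\Delta_I)\le\Phi(\Delta_I)+Cw\le C\varepsilon f_I+Cw .$$
For small $\varepsilon$, this gives $f_I\le Cw$.

For columns, transpose the argument and keep the same $\tau$ and $q$. The only change is that $\nu r/n_2$ replaces $\nu r/n_1$ in Lemma 2.2(b), so we take $w=\sqrt{k\Lambda n_1/n_2}\,F$. The failure probability for rows, columns and Lemma 2.1 together is at most
$$n_1^{-18}+2\sum_{k\ge1}(n_1+1)n_1^{-19k}\le n_1^{-17}.\qquad∎$$

### A.5 Proof of Lemma 2.4

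Lemmas 2.1(c) and 2.2(c) give $\sum_if_i\le Crn_1\le C\sqrt{rn_1}\,F$. So the $k$-th largest $f_i$ is at most $C\sqrt{rn_1}\,F/k$. For $k\le k_0$, Lemma 2.3 also bounds it by $C\sqrt{\Lambda/k}\,F$.

Put $\gamma=\varepsilon^{-2}\Lambda\log n_1$. Summing squares, and treating the columns in the same way, we get
$$\|f\|_2^2\le C\Big(\Lambda\log n_1+\frac{rn_1}{k_0}\Big)F^2\le C\gamma F^2,\qquad \|g\|_2^2\le C\gamma\frac{n_1}{n_2}F^2 .$$

Row $i$ of $\Delta^{\rm lg}$ has $\ell_1$ norm at most $f_i$, and column $j$ has $\ell_1$ norm at most $g_j$. By incoherence,
$$\|P_T\Delta^{\rm lg}\|_F\le\|\Delta^{\rm lg}V\|_F+\|U^*\Delta^{\rm lg}\|_F\le\sqrt{\frac{\nu r}{n_2}}\|f\|_2+\sqrt{\frac{\nu r}{n_1}}\|g\|_2\le\frac{C\gamma F}{\sqrt{n_2}}.$$
By Lemma 2.2(a) and the Cauchy–Schwarz inequality,
$$\langle\Delta^{\rm lg},P_{T^\perp}\Delta\rangle\le\Big(\sum_ia_if_i\Big)^{1/2}\Big(\sum_jb_jg_j\Big)^{1/2}\le\frac{\|f\|_2\|g\|_2}\tau\le\frac{C\gamma F^2}{\sqrt{n_2}}.$$
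Condition (1.5) says that $\gamma/\sqrt{n_2}\le\rho_r/\varepsilon^2$. For small $\rho_r$, therefore,
$$\|\Delta\|_F^2=\|\Delta^{\rm sm}\|_F^2+\langle P_T\Delta^{\rm lg},\Delta\rangle+\langle\Delta^{\rm lg},P_{T^\perp}\Delta\rangle\le Crn_1+\tfrac12F^2 .$$
Since $F^2\le\|\Delta\|_F^2+rn_1$, the lemma follows. ∎

### A.6 Proof of Lemma 2.5

The optimality conditions for (1.2) provide $\widehat G\in\partial\|\widehat L\|_*$ with
$$\tau\widehat G\in\partial\|\widehat S\|_1,\qquad D=\widehat L+\widehat S+\hat t\tau\widehat G,\qquad\|\widehat G\|_F\le\mu.$$
The last inequality is an equality if $\hat t>0$. Likewise $G_t\in\partial\|L_t\|_*$, $\tau G_t\in\partial\|S_t\|_1$ and $D=L_t+S_t+t\tau G_t$.

If $u=s+ty$ with $y\in\partial|s|$ and $t>0$, then $y=\psi(u/t)$. This proves (a) and (b).

For (c), subtract the two expressions for $D$ and take the inner product with $\widehat G-G_t$. Monotonicity of subdifferentials gives
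$$0\ge2\langle\widehat G-G_t,\hat t\widehat G-tG_t\rangle=(\hat t+t)\|\widehat G-G_t\|_F^2+(\hat t-t)\big(\|\widehat G\|_F^2-\|G_t\|_F^2\big).$$
So $\hat t>t$ implies $\|G_t\|_F\ge\|\widehat G\|_F=\mu$. Similarly, $\hat t<t$ implies $\|G_t\|_F\le\|\widehat G\|_F\le\mu$. ∎

## Appendix B. Proofs of the Main Theorems

We work in the Bernoulli model, in which each entry belongs to $\Omega$ independently with probability $\rho=m/(n_1n_2)$. Conditioning on $|\Omega|=m$ recovers Assumption 1.2. Since $m$ is a mode of $|\Omega|$, this multiplies failure probabilities by at most $n_1n_2+1$.

### B.1 Proof of Theorem 1.1

**A grid of thresholds.** Suppose first that $\sigma>0$. Let $E^t=(S_0+Z_0)/t$ and $v(t)=\mathbb E\psi(z/t)^2$. The function $v$ is continuous and nonincreasing, and
$$(1-\rho_s)v(t)\le\mathbb E\psi(E^t_{ij})^2\le v(t)+\rho_s.$$
Define
$$t_+=3\sigma/c_0,\qquad t_0=t_+/n_1^2,\qquad t_-=\min\{t\ge t_0:\ v(t)\le4c_0^2\}.$$
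We have $v(t_+)\le c_0^2/9+\rho_s$, so $t_-\le t_+$. For every $t\ge t_-$, the matrix $E^t$ is mild.

Let $\mathcal T$ consist of $t_+$ and the points $t_-(1+n_1^{-2})^j\le t_+$ for $j\ge0$. It has at most $n_1^3$ elements. Apply Lemma 2.3 to $(L_0/t,E^t)$ for each $t\in\mathcal T$. Also require that $\|\psi(E^t)\|_F^2$ lie within $c_0^2n_1n_2/4$ of its mean for $t=t_\pm$. By Hoeffding's inequality and a union bound, all this fails with probability at most $2n_1^{-14}$.

**Locating $\hat t$.** Note that $\tau\mu=c_0\sqrt{n_1n_2}$. For $t\in\mathcal T$, the pair $(L_t/t,G_t)$ is a near solution. Since $|\psi(e-x)-\psi(e)|^2\le4h(x)$, Lemma 2.1(c) and (1.3) give
$$\|\tau G_t-\psi(E^t)\|_F\le C\sqrt{rn_1}\le\tau\mu/10.$$
At $t_+$ we have $\|\psi(E^{t_+})\|_F^2\le(\frac29+\frac14)(\tau\mu)^2$. Hence $\|G_{t_+}\|_F<\mu$, and Lemma 2.5 gives $\hat t\le t_+$.

If $t_->t_0$, then $v(t_-)=4c_0^2$, so $\|\psi(E^{t_-})\|_F^2\ge3(\tau\mu)^2$. In that case $\|G_{t_-}\|_F>\mu$ and $\hat t\ge t_-$. This leaves two cases.

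**Case 1: $t_-\le\hat t\le t_+$.** Choose $t\in\mathcal T$ with $t\le\hat t\le t(1+n_1^{-2})$. For all real $x$,
$$|\psi(x/t)-\psi(x/\hat t)|\le n_1^{-2}.$$
So $(\widehat L/t,\widehat G)$ is a near solution for $(L_0/t,E^t)$. Lemma 2.1(c) and (2.1) give $\|\widehat L-L_0\|_1\le Ct_+n_1\sqrt{rn_2}$, which is (1.4). Under (1.5), Lemma 2.4 gives $\|\widehat L-L_0\|_F\le Ct_+\sqrt{rn_1}$.

**Case 2: $\hat t<t_-=t_0$.** Put $E=E^{t_0}$ and $\Delta=(\widehat L-L_0)/t_0$. Consider one entry $(e,x,y)=(E_{ij},\Delta_{ij},\tau\widehat G_{ij})$. By Lemma 2.5(b), $|y|\le1$, and $y={\rm sign}(e-x)$ whenever $|e-x|\ge1$.

- If $|e|>1$, then $xy\le x\psi(e)$.
- If $|e|\le1$, then $xy\le x\psi(e-x)+4$, because $y=\psi(e-x)$ when $|x|\ge2$.

As in (2.2), it follows that $\tau\langle\widehat G,\Delta\rangle\le\Phi(\Delta)-\frac12H(\Delta)+4n_1n_2$. Lemma 2.1(b) and (2.1) give
$$\|\widehat L-L_0\|_F\le\|\widehat L-L_0\|_1\le Cn_1n_2t_0\le Ct_+ .$$
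This implies both bounds on $\widehat L$.

**The sparse part.** In both cases, $\|\widehat R\|_F=\hat t\tau\mu\le3\sigma\sqrt{n_1n_2}$. The definition of $\sigma$ gives $\mathbb P(|z|\ge\sigma)\ge\rho_s$. So, outside an event of probability $n_1^{-14}$,
$$\|Z_0\|_F^2\ge\rho_s\sigma^2n_1n_2/2.$$
The identity $\widehat S-S_0=Z_0-\widehat R-(\widehat L-L_0)$ now gives the second bound in (1.6).

Finally, suppose $\sigma=0$. The bounds on $\widehat L-L_0$ and $\widehat R$ used only $\mathbb P(|z|>\sigma)\le\rho_s$, so they hold with any $\sigma'>0$ in place of $\sigma$. The events on which these bounds hold decrease as $\sigma'\downarrow0$. Hence $\widehat L=L_0$ and $\widehat R=0$ with the same probability. ∎

### B.2 Proof of Theorem 1.2

The matrix $E={\rm sign}(S_0)$ is mild, with $\Xi=E$ and $\theta=\mathbf 1_\Omega$. Add the inequalities of Lemma 2.1(a) for $RX$ and $-RX$, divide by $2R$, and let $R\to\infty$. Writing $P_\Omega$ for restriction to $\Omega$, we obtain
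$$\|P_\Omega X\|_1\le C\varepsilon\big(\|X\|_1+\tau\|P_{T^\perp}X\|_*\big)\qquad\text{for all }X. \tag{B.1}$$
By (A.1) and (1.3), outside a further event of probability $n_1^{-20}$,
$$\|P_T\Xi\|_\infty+\tau\|UV^*\|_\infty\le C\sqrt{\rho_r}\le c_0/16 .$$

Take $L=\widehat L$, and put $Y=\Xi-\frac{c_0}4P_{\Omega^c}{\rm sign}(\Delta)$. Then $\|Y\|_\infty\le1$. When $|\Omega|=m$, also $\|Y\|_F\le\frac{c_0}2\sqrt{n_1n_2}$. Since $\widehat S=S_0+Z_0-\Delta-\widehat R$,
$$\|\widehat S\|_1\ge\langle Y,\widehat S\rangle\ge\|S_0\|_1-\|Z_0\|_1-\langle\Xi,\Delta\rangle+\tfrac{c_0}4\|P_{\Omega^c}\Delta\|_1-\tfrac{c_0}2\sqrt{n_1n_2}\|\widehat R\|_F .$$
Compare the objective (1.2) at $(\widehat L,\widehat S)$ with its value at $(L_0,S_0+Z_0)$. Using (2.3) and $\tau\mu\ge c_0\sqrt{n_1n_2}$, we get
$$\begin{aligned}\tau\beta+\tfrac{c_0}4\|P_{\Omega^c}\Delta\|_1+\tfrac{c_0}2\sqrt{n_1n_2}\|\widehat R\|_F&\le2\|Z_0\|_1+\langle\Xi-\tau UV^*,\Delta\rangle\\&\le2\|Z_0\|_1+\tfrac{c_0}{16}\|\Delta\|_1+C\varepsilon\tau\beta .\end{aligned}$$
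By (B.1), $\|P_{\Omega^c}\Delta\|_1\ge\frac12\|\Delta\|_1-\tau\beta$. Therefore
$$\tau\beta+\|\Delta\|_1+\sqrt{n_1n_2}\|\widehat R\|_F\le Cc_0^{-1}\|Z_0\|_1 .$$
Moreover,
$$\|\Delta\|_F\le\|P_T\Delta\|_F+\beta\le\sqrt{2\nu r/n_2}\,\|\Delta\|_1+\beta .$$
Both assertions now follow from $\widehat S-S_0=Z_0-\Delta-\widehat R$ and $\|\cdot\|_1\le\sqrt{n_1n_2}\|\cdot\|_F$. ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Proposition 3.1

Let $\Delta=\widehat L-L_0$. Put $\gamma=\min(1,1/\hat t)$, with $\gamma=1$ if $\hat t=0$. We claim that
$$|\tau\widehat G_{ij}-\gamma(Z_0)_{ij}|\le4\gamma|\Delta_{ij}| .$$
If $\hat t\ge1/2$, this follows from Lemma 2.5(b), since $\psi(\cdot/\hat t)$ is $2\gamma$-Lipschitz. If $\hat t<1/2$, the left side vanishes when $|\Delta_{ij}|\le1/2$ and is always at most $2$.

Suppose $\|\Delta\|_F\le\eta n$ with $\eta\le1/400$. Then
$$\|\widehat G-\gamma Z_0/\sqrt n\|_F\le4\gamma\eta\sqrt n.$$
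If $\hat t>0$, then $\|\widehat G\|_F=\sqrt{n/2}$. So $\gamma\ge0.7$ in every case.

By the Marchenko–Pastur law, with probability tending to one, at least $c'n$ singular values of $Z_0/\sqrt n$ exceed $1.8$, for an absolute $c'>0$. Since $\|\widehat G\|\le1$, Mirsky's inequality gives
$$\|\widehat G-\gamma Z_0/\sqrt n\|_F\ge0.26\sqrt{c'n}.$$
Thus $\eta$ is bounded below by an absolute constant. ∎

### C.2 Proof of Proposition 3.2

**Construction.** Let $I=\{1,\dots,k\}$. Let $x$ and $y$ be the normalized indicator vectors of $I$ and $I^c$. Obtain $x'$ and $y'$ from them by reversing the signs of half of the nonzero entries. With $\rho=m/n^2$, put
$$\delta=\frac{4k}{\rho\sqrt n}\le1,\qquad U=[x,\ y],\qquad V=\Big[y,\ \frac{x+\delta y'}{\sqrt{1+\delta^2}}\Big],\qquad L_0=n^{10}UV^*.$$
Then $\|UV^*\|_\infty=\kappa:=(k(n-k))^{-1/2}$, and Assumption 1.1 holds with $\nu=n/k$. Let $\mathcal P=\{(i,j):x'_iy'_j>0\}$. Set $M_{ij}=n$ on $\mathcal P$ and $M_{ij}=1$ elsewhere.

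Work in the Bernoulli model, on the event of Section B.1. Here $t_-=1/(2c_0)>t_0$, so Case 1 applies with some $t\in[4,3/c_0]$. Divide $D$, $L_0$ and $\widehat L$ by $t$, and write $E=E^t$. This gives a near solution $(L,G)$ with
$$H(\Delta)+\tau\beta\le Cn,\qquad\|\Delta\|_1\le Cn^2.$$
The matrix $\theta$ is the indicator of $\Omega\cap\mathcal P$, and $|E_{ij}|\ge2$ on that set.

Put $Y=(1-\frac\rho2)x'y'^*+\frac\rho2xy^*$, so that $\|Y\|_F\le1$ and $\|Y\|_\infty=\kappa$. By Hoeffding's inequality, with a net argument for the spectral norm, the following hold for all $t\in\mathcal T$ outside an event of probability $n^{-14}$:
$$\|\theta\circ UV^*\|_F^2\le\rho\le\varepsilon^2,\qquad\|\theta-\mathbb E\theta\|\le C\sqrt n,\qquad|\langle Y,\Xi\rangle|\le\log n .$$

Let $\Gamma=\Xi-\psi(E-\Delta)$, so that $\|\Gamma-\Xi+\tau G\|_F\le1/n$. Each $\Gamma_{ij}$ lies between $0$ and $\Delta_{ij}$ and has modulus at most $2$. It equals $(1-\theta_{ij})\Delta_{ij}$ when $|\Delta_{ij}|\le1/2$. Consequently,
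$$\|\Gamma\|_F^2\le\langle\Gamma,\Delta\rangle\le Cn,\qquad\|\Gamma-(1-\theta)\circ\Delta\|_1\le2H(\Delta)\le Cn. \tag{C.1}$$

**Step 1: $\|P_TG-UV^*\|_F\le n^{-3}$.** We have
$$\langle UV^*-G,L_0\rangle=\|L_0\|_*-\|L\|_*+\langle G,\Delta\rangle\le2\|\Delta\|_*\le Cn^2.$$
Since $\|G\|\le1$, each of $\|GV-U\|_F^2$ and $\|G^*U-V\|_F^2$ is at most $2\langle UV^*-G,UV^*\rangle\le Ctn^{-8}$. Their sum bounds $\|P_TG-UV^*\|_F^2$.

**Step 2: $\|P_{T^\perp}\Delta\|_*\le1$.** Lemma 2.1(a) gives $\langle\Xi,\Delta\rangle\le C\varepsilon n$. Also $\langle G,\Delta\rangle\ge\langle UV^*,\Delta\rangle$. With (C.1), these yield
$$\|\Gamma\|_F^2\le C\varepsilon n-\tau\langle UV^*,\Delta\rangle.$$
Separating the entries with $|\Delta_{ij}|\le1/2$ from the others,
$$\tau|\langle UV^*,\Delta-\Gamma\rangle|\le\tau\varepsilon\sqrt{H(\Delta)}+2\tau\kappa H(\Delta)\le C\varepsilon n .$$
Hence $\langle\Gamma,\Gamma+\tau UV^*\rangle\le C\varepsilon n$.

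By Step 1, $\|P_T\Gamma+\tau UV^*\|_F\le\|P_T\Xi\|_F+1\le C\varepsilon\sqrt n$. It follows that $\|P_{T^\perp}\Gamma\|_F^2\le C\varepsilon n$, and so $\|P_{T^\perp}G\|\le C\sqrt\varepsilon\le1/2$. Therefore
$$\|P_{T^\perp}\Delta\|_*\le\beta\le\langle G-UV^*,\Delta\rangle\le n^{-3}\|\Delta\|_F+\tfrac12\|P_{T^\perp}\Delta\|_* .$$
This proves the claim. As $P_T\Delta$ has rank at most $4$, we also have $\|\Delta\|_*\le2\|\Delta\|_F+1$.

**Step 3: two estimates of $\langle Y,\Gamma\rangle$.** The matrices $xy^*$ and $x'(x+\delta y')^*$ belong to $T$. By Step 1,
$$x^*Gy\ge1-n^{-3},\qquad|x'^*G(x+\delta y')|\le2n^{-3}.$$
Since $\|G\|_\infty\le n^{-1/2}$, we have $|x'^*Gx|\le k/\sqrt n$. Hence $|x'^*Gy'|\le\rho/4+n^{-2}$. For large $n$, it follows that $\langle Y,G\rangle\ge\rho/5$ and
$$|\langle Y,\Gamma\rangle|\ge\rho\sqrt n/6 .$$

For the opposite bound, checking entries on and off $\mathcal P$ shows that
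$$Y\circ(1-\theta)=(1-\rho)x'y'^*-\kappa(\theta-\mathbb E\theta).$$
The matrix $x'(y'-\delta x)^*$ belongs to $T^\perp$, so Step 2 gives $|x'^*\Delta y'|\le\delta\|\Delta\|_F+2$. With (C.1), we obtain
$$|\langle Y,\Gamma\rangle|\le(\delta+Ck^{-1/2})\|\Delta\|_F+C\sqrt{n/k}.$$

Because $k\ge n^{1/3}$, we have $k^{-1/2}\le k/\sqrt n$. The two estimates therefore give $\|\Delta\|_F\ge\rho^2n/(Ck)$. Multiplying by $t\ge1$ and recalling that $\nu=n/k$ completes the proof. ∎
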